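\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\sk}{\mathsf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsBD}{\varepsilon_{\rm BD}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
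\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Blind denoisers and posterior sampling\\ under noise that cannot be estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blind denoiser is told nothing about the noise in its input. Its success in diffusion models has been explained by noise estimation: on data of low intrinsic dimension, one sample reveals the level of white Gaussian noise. This explanation fails once every coordinate has its own unknown variance, since the noise parameters can then no longer be estimated. We prove that blind denoisers remain samplers in this regime, and in fact sample the posterior. The noise may be non-Gaussian, and its magnitudes may depend arbitrarily on each other and on the signal. We ask only that it have symmetric signs, a white component and sub-Gaussian tails. The sampler uses no noise model and injects no Gaussian noise. It predicts a few coordinates from the others, shrinks their residuals, and flips the signs of those residuals at random. For delocalized data of intrinsic dimension $\sk$ in dimension $d\gg\sk^3$, it makes $\widetilde O(\sk)$ calls to a least-squares network and samples the posterior given a random $99\%$ of the coordinates. Training error enters with no dimension factor. For Gaussian noise with any joint law of the $d$ variances, it samples the posterior given all coordinates once $d\ge\mathrm{poly}(\sk)$.
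\end{abstract}

\section{Introduction}
Denoising diffusion models turn a regression network into a sampler \citep{ho,song}. The network is usually told how much noise its input contains. A \emph{blind} network $\widehat f$ is not, and yet \citet{ks} found that discretizations of
\begin{align}\label{eq:bddm}
 \mathrm dY_t=(\widehat f(Y_t)-Y_t)\dd t+\sqrt{2a_t}\dd B_t
\end{align}
produce good samples. \citet{kpcs} gave the reason. If the data have intrinsic dimension $\sk$ and the noise is $\cN(0,\sigma^2I_d)$, then a single noisy sample nearly determines $\sigma$. The blind denoiser is therefore close to the informed one, and the usual theory applies. Up to logarithms, they sample the data distribution to accuracy $\eps$ in $\sk/\eps^2$ steps, provided that $d\gtrsim\sk^3/\eps^2$.

The noise that blind denoisers meet in imaging has many more unknowns than one. Its variance changes from pixel to pixel and depends on the signal, and its distribution need not be Gaussian. Every part of the explanation is then lost. One cannot estimate $d$ variances from $d$ numbers. The blind denoiser can stay far from the informed one however large $d$ is (Proposition~\ref{prop:gap}). Tweedie's formula no longer converts the denoiser into a score, and it is unclear what noise should be injected in \eqref{eq:bddm}. How much of the noise, then, can a denoiser be blind to and still serve as a sampler?

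We show that the number of unknown noise parameters is no obstacle. It is enough to know a symmetry of the noise. Our sampler repeatedly hides a small group of coordinates, predicts them from the others, and replaces each hidden $y_j$ by
\begin{align}\label{eq:update}
 \widehat x_j+\rho\,s_j\,(y_j-\widehat x_j)\,,\qquad s_j\in\{-1,+1\}\,,\quad \E s_j=\rho\,.
\end{align}
Here $\widehat x_j$ is the prediction, $\rho\in(0,1)$ is a constant, and the signs $s_j$ are independent. The residuals serve as the injected noise, so their law never has to be identified.

\subsection*{Contributions}
Our main result is an end-to-end guarantee that \eqref{eq:update}, started at a noisy observation, samples from the posterior of the clean signal (Theorem~\ref{thm:main}). It holds for a nonparametric class of noise laws, with arbitrary dependence among the magnitudes and on the signal. The network may be any measurable function with small excess risk in a least-squares problem. Up to logarithms, the number of network calls is linear in $\sk$ and the required dimension is cubic in $\sk$ (Corollary~\ref{cor:main}). These are the exponents obtained by \citet{kpcs} for sampling the prior with one unknown parameter.

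For general noise, the sampler first discards a small random fraction of the coordinates, and its target is the posterior given the rest. Corollary~\ref{cor:full} gives the posterior given the whole observation, at a polynomial cost in the dimension requirement, in two cases: noise with conditionally independent coordinates, and Gaussian noise with an arbitrary joint law of variances.

The proof constructs an approximate noising process from the trained network itself. This process amplifies the noise already present without knowing its law, and its time reversal is close to \eqref{eq:update}. The resulting bound (Theorem~\ref{thm:general}) needs no assumption on the geometry of the data and no regularity of the network.

Our setting asks for more than that of \citet{kpcs} in other respects. The network is trained with masking, and the data must be bounded and \emph{delocalized}, meaning that differences between data points are spread over many coordinates. Section~\ref{sec:dimension} shows that some condition of the latter kind is necessary. Our dimension requirement also scales as $\eps^{-4}$ instead of $\eps^{-2}$.

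\subsubsection*{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $\ell^2$ and $\ell^4$ norms of vectors, and $\|\cdot\|_{L^p}$ for norms of random variables. The restriction of $y$ to $S\subseteq[d]$ is $y_S$, and $\odot$ is the entrywise product. Entropy and mutual information, in nats, are $H$ and $I$. The symbols $c,C,\lesssim$ refer to absolute constants unless stated otherwise.

\section{Preliminaries on blind denoisers}
We observe $Y=X+\sigma_0\xi$, where $X\sim p_X$ in $\R^d$. Our standing assumption on the noise is the following.
\begin{description}
\item[(A1)] $\xi=\zeta+Z$, where $Z\sim\cN(0,I)$ is independent of $(X,\zeta)$, and $(X,s\odot\zeta)$ has the same law as $(X,\zeta)$ for every $s\in\{\pm1\}^d$.
\end{description}
The joint law of $X,|\zeta_1|,\dots,|\zeta_d|$ is unrestricted. A basic example is
\begin{align}\label{eq:hetero}
 \xi_j=\lambda_jZ_j'\,,\qquad Z'\sim\cN(0,I)\text{ independent of }(X,\lambda)\,,
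\end{align}
where the levels $\lambda\in[1,\kappa]^d$ have any joint law with $X$. This includes per-token noise levels and intensity-dependent camera noise. In the real Fourier basis it also includes periodic stationary Gaussian noise with an unknown spectrum. Other examples are white noise plus symmetric impulses or symmetric multiplicative noise.

\subsection{Training}\label{sec:training}
Fix $\rho\in(0,1)$, a number of sweeps $N\ge1$, a number of groups $M\ge2$, and $\beta\in(0,1/2]$. Put $\sigma_n=\rho^n\sigma_0$. We use two random objects, independent of each other and of $(X,\zeta,Z)$.
\begin{itemize}
\item The \emph{partition} is drawn once, before training. Each coordinate receives an independent uniform label $g_j\in[M]$, and $S_i=\{j:g_j=i\}$.
\item The \emph{retained set} $V$ is drawn afresh for each observation. Draw $\tau$ uniformly from $[0,\beta]$, and keep each coordinate independently with probability $e^{-\tau}\ge1-\beta$.
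\end{itemize}
For $1\le n\le N$ and $0\le i\le M$, define
\begin{align}\label{eq:states}
 Y^{n,i}_j=\begin{cases}X_j+\sigma_n\xi_j\,,&g_j\le i\,,\\ X_j+\sigma_{n-1}\xi_j\,,&g_j>i\,.\end{cases}
\end{align}
Thus $Y^{1,0}=Y$ and $Y^{n,M}=Y^{n+1,0}$. These vectors interpolate between $Y$ and $X$, so they can be formed from pairs of clean and noisy examples without a noise model.

A \emph{blind denoiser} is a measurable map $f$ from partially observed vectors to $\R^d$. It sees which entries are present and their values, and it has no other input. For a given partition, its population loss is
\begin{align}\label{eq:loss}
 \cL(f)=\sum_{n=1}^N\frac1{\sigma_n^2}\sum_{i=1}^M\E\bigl\|X_{S_i}-f_{S_i}\bigl(Y^{n,i}_{V\setminus S_i}\bigr)\bigr\|^2\,.
\end{align}
Each coordinate is predicted once per sweep. The weight $\sigma_n^{-2}$ on a geometric grid corresponds to the noise prior $\sigma^{-3}\dd\sigma$ recommended by \citet{kpcs}. We write
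\[
 \epsBD^2=\E\bigl[\cL(\widehat f)-\inf_f\cL(f)\bigr]
\]
for the excess risk of the trained network, averaged over the partition. The infimum is over \emph{blind} denoisers, so $\epsBD$ measures only the quality of training.

\subsection{Sampling}
Algorithm~\ref{alg} makes $NM$ calls to the network. All of its sweeps are identical, and it never uses $\sigma_0$ or the law of $\xi$.

\begin{algorithm}[ht]
\caption{Posterior sampling with a blind denoiser}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} observation $Y$, network $\widehat f$, partition $S_1,\dots,S_M$, parameters $\rho,\beta,N$
\STATE Draw $V$ and set $y\gets Y_V$
\FOR{$n=1,\dots,N$}
\FOR{$i=1,\dots,M$}
\STATE $\widehat x_{S_i}\gets\widehat f_{S_i}(y_{V\setminus S_i})$
\STATE For $j\in S_i\cap V$, draw independent signs with $\PP(s_j=1)=(1+\rho)/2$
\STATE For $j\in S_i\cap V$, set $y_j\gets\widehat x_j+\rho\,s_j\,(y_j-\widehat x_j)$
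\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} $\widehat X=\widehat x$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}
The closest work is that of \citet{kpcs}, from which we take the question and the use of metric entropy as intrinsic dimension. Models without noise conditioning are also studied by \citet{sun}, \citet{sdm} and \citet{chavez}, and \citet{shen} treats minimax estimation of the noise level. \citet{christensen} and \citet{lee} construct time-homogeneous dynamics that reach data supported on thin sets. In these works the hidden quantity is a scalar time or noise level.

Diffusion forcing \citep{chen} uses many noise levels, but gives them to the network. \citet{heurtel} sample posteriors under colored Gaussian noise from a parametric family, again with a network conditioned on the parameters. Iterated restoration handles general corruptions \citep{bansal,indi}, but in its deterministic form it returns one point per observation. One can always train a conditional diffusion model that receives $Y$, a second noisy image and the noise level of that image. Our subject is what a network can do when it sees one image and nothing else. We know of no earlier sampling guarantee for such a network that covers a nonparametric class of noise laws.

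Several ingredients are borrowed. Predicting hidden pixels from the others is the blind-spot idea of \citet{krull} and \citet{batson}. It makes our updates invertible for the same reason that coupling layers are \citep{dinh}. Random signs on residuals come from the wild bootstrap \citep{wu,liu}, and reflection about a conditional mean from overrelaxation \citep{adler}. Sampling by simulating ever more informative observations underlies stochastic localization \citep{eldan} and martingale posteriors \citep{fong}. The insensitivity of weak, spread-out signals to the details of the noise is known as channel universality \citep{lesieur}. Our random retention rate follows the pinning argument of \citet{montanari} and \citet{rt}, which \citet{anari} applied to parallel sampling. Corollary~\ref{cor:full}(b) uses the idea of sample amplification \citep{axelrod}.

\section{Theoretical contributions}
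We state the results here and prove them in the appendices.

\subsection{The optimal blind denoiser}\label{sec:gap}
The analysis of \eqref{eq:bddm} rests on the gap between the blind and informed denoisers vanishing as $d\to\infty$. With one unknown level per coordinate, this fails even for data consisting of two points.

\begin{proposition}\label{prop:gap}
Let $\sigma_0=1$, let $X$ be uniform on $\{\pm\one/\sqrt d\}$, and let $\xi$ be given by \eqref{eq:hetero} with $\lambda_j$ i.i.d.\ uniform on $\{1,2\}$, independent of $X$. Then
\[
 \liminf_{d\to\infty}\ \inf_f\ \E\bigl\|f(Y)-\E[X\mid Y,\lambda]\bigr\|^2>0\,.
\]
\end{proposition}

For large $d$ this example satisfies all the assumptions below. Our proofs never compare the network with a denoiser that knows the individual noise levels.

\subsection{Derivation of the update}\label{sec:derivation}
Consider undoing \eqref{eq:update} with a fresh sign $s_j$. Start from $Y_j=X_j+\sigma_n\xi_j$, and let $u_j=(X_j-\widehat x_j)/\sigma_n$ be the normalized prediction error. The inverse update gives
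\begin{align}\label{eq:inverse}
 \widehat x_j+\frac{s_j}\rho\,(Y_j-\widehat x_j)=X_j+\sigma_{n-1}\bigl[s_j\xi_j+(s_j-\rho)\,u_j\bigr]\,.
\end{align}
The prediction does not depend on $\xi_j$, so symmetry lets us replace $s_j\xi_j$ by $\xi_j$. The remaining displacement $(s_j-\rho)u_j$ has mean zero because $\E s_j=\rho$. This is the reason for the bias of the signs. A displacement of size $u$ normally costs $u^2/2$ in KL divergence, but a centered one costs much less.

\begin{lemma}\label{lem:quartic}
Let $s$ be a sign with mean $\rho$, independent of $Z\sim\cN(0,1)$. For every $u\in\R$,
\[
 \KL\bigl(\Law(Z+(s-\rho)u)\,\big\|\,\Law(Z)\bigr)\le2u^4\,.
\]
\end{lemma}

If a total squared error of order $\sk$ is spread over $d$ coordinates, then $\sum_ju_j^4\approx\sk^2/d$. In law, the inverse update therefore nearly multiplies the noise by $1/\rho$, although it knows neither $X$ nor the law of $\xi$. It plays the role of the forward process in a diffusion model.

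The time reversal of this process is Algorithm~\ref{alg} to the extent that the signs $s_j$ cannot be inferred from its output. For that, each residual should be equally likely to be positive or negative given everything else. This is where least-squares training enters.

\subsection{Error bound for arbitrary data}\label{sec:general}
Fix the partition and $V$. For $n\in[N]$ and $j\in[d]$, let $i=g_j$ and put
\[
 v_{n,j}=\frac{X_j-\E[X_j\mid Y^{n,i}_{V\setminus\{j\}}]}{\sigma_n}\,,\qquad
 e_{n,j}=\frac{\E[X_j\mid Y^{n,i}_{V\setminus\{j\}}]-\widehat f_j(Y^{n,i}_{V\setminus S_i})}{\sigma_n}\,.
\]
The first is the error of the best leave-one-out prediction, and the second is the additional error of the network. The bound involves three quantities:
\begin{align}\label{eq:three}
 \cE=\sum_{n,j}\E e_{n,j}^2\,,\qquad
 \cR=\sum_{n,j}\E v_{n,j}^4\,,\qquad
 \cH=\sum_{n}\sum_{j\in V}\E\bigl[\E[v_{n,j}Z_j\mid Y^{n,g_j}_V]^2\bigr]\,.
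\end{align}
The last one controls the skewness that arises when the prediction error is correlated with the magnitude of the noise.

\begin{theorem}\label{thm:general}
Assume \textup{\textbf{(A1)}} and $\E\|X\|^4<\infty$, and let $\widehat f$ be any blind denoiser. There is a process $(X^\star,(W^{n,i})_{n,i})$ such that $(X^\star,W^{n,i})$ has the law of $(X,Y^{n,i}_V)$ for every $n,i$, and such that the trajectory $(y^{n,i})_{n,i}$ of Algorithm~\ref{alg} satisfies
\[
 \TV\bigl(\Law((y^{n,i})_{n,i}),\,\Law((W^{n,i})_{n,i})\bigr)\lesssim\sqrt{\cE+NM\cR+\cH}\,.
\]
\end{theorem}

The same $X^\star$ appears at every step. It is an exact posterior sample given the first state, and the last states are close to it. This is why the theorem yields posterior sampling, which is stronger than having the right marginal at the end.

\subsection{The role of intrinsic dimension}\label{sec:dimension}
Let $\cX$ be the support of $p_X$.

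\begin{definition}[Intrinsic dimension]
Let $r_0=\sigma_N/\sqrt d$, and let $\cX_0\subseteq\cX$ be a smallest set such that every point of $\cX$ is within $r_0$ of $\cX_0$. The intrinsic dimension is $\sk=1+\log|\cX_0|$.
\end{definition}

We add two assumptions, with parameters $\kappa,\mu\ge1$.
\begin{description}
\item[(A2)] $\E[e^{\langle a,\xi\rangle}\mid X]\le e^{\kappa^2\|a\|^2/2}$ for all $a\in\R^d$.
\item[(A3)] $\cX$ has diameter at most $R$, $d\ge C\mu\,(\sk+\log(2+R/\sigma_N))$ for a large absolute constant $C$, and
\begin{align}\label{eq:deloc}
 \|x-x'\|_4^4\le\frac\mu d\,\bigl(\|x-x'\|+\sigma_N\bigr)^4\qquad\text{for all }x,x'\in\cX\,.
\end{align}
\end{description}
Condition \eqref{eq:deloc} bounds the kurtosis of the difference between two data points. It holds with an absolute constant $\mu$ for sets in generic position with $\sk^2\le d$.\footnote{A uniformly random unit vector $w$ has $\E\|w\|_4\le(3/d)^{1/4}$. By concentration on the sphere, $\|w\|_4\le(3/d)^{1/4}+C\sqrt{\sk/d}$ with probability at least $1-e^{-3\sk}$. After a uniformly random rotation of $\cX$, a union bound over pairs in $\cX_0$ therefore gives \eqref{eq:deloc} with probability at least $1-e^{-\sk}$.}

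Some such condition is needed. Let $\sigma_0=1$, and let $X$ and $\zeta$ vanish except in the first coordinate, where they are independent and uniform on $\{\pm a\}$ and $\{\pm b\}$ with $0<a<b$. Exchanging $a$ and $b$ changes neither the law of $Y$ nor the minimizer $f=0$ of \eqref{eq:loss}, but it moves the posterior to a disjoint set.

\begin{proposition}\label{prop:terms}
Assume \textup{\textbf{(A1)}--\textbf{(A3)}}, take $\rho=1/(12\kappa)$, and put $K=\kappa^4\sk$. On average over the partition and $V$,
\[
 \cE\lesssim\epsBD^2+\frac{NK\log M}{\beta M}+\frac{NM}d\,,\qquad
 \cR\lesssim\frac{N\mu K^2}d\,,\qquad
 \cH\lesssim N\log d\,\sqrt{\frac{\mu K^3\log M}{\beta d}}\,.
\]
\end{proposition}

The difficulty is the arbitrary dependence in the noise. The magnitudes could form an error-correcting code at its decoding threshold, so that hiding one group changes the posterior completely. The random retention rate deals with this. The prediction error and the information about $X$ are bounded monotone functions of that rate, so they cannot be steep at most rates.

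The small value of $\rho$ is used only to let the network tell the sweeps apart. The order of magnitude of the total noise is the only noise parameter that is estimated anywhere in the proof.

\subsection{End-to-end sampling guarantees}\label{sec:main}
We call $X^\star$ an \emph{exact posterior sample given $Y_V$} if its conditional law, given the partition, $V$ and $Y_V$, is $\Law(X\mid Y_V)$. Probabilities below include the observation, the partition, $V$ and the signs.

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{(A1)}--\textbf{(A3)}}, take $\rho=1/(12\kappa)$, and put $K=\kappa^4\sk$. The output $\widehat X$ of Algorithm~\ref{alg} can be coupled with an exact posterior sample $X^\star$ given $Y_V$ so that, for every $\delta>0$,
\[
 \PP\bigl(\|\widehat X-X^\star\|>\delta\bigr)\lesssim
 \epsBD+\sqrt{\frac{NK\log M}{\beta M}}+\sqrt{\frac{\mu K^2MN\,(N+\log^2d)}d}+\frac{K\sigma_N^2}{\delta^2}\,.
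\]
\end{theorem}

The four terms come from training, from updating a whole group at once, from using residuals in place of the true noise, and from stopping. Apart from the training error, the noise law enters only through $\sigma_0$ and $\kappa$. In the two corollaries, constants may depend on $\kappa$ and $\mu$, and tildes hide powers of $N$ and $\log(d/(\beta\eps))$.

\begin{corollary}\label{cor:main}
Let $\eps\in(0,1/2]$ and $\delta>0$. Let $N$ be the least positive integer with $\sigma_N\le\delta\sqrt{\eps/d}$, and let $M=\lceil A\log A\rceil$ with $A=N\sk/(\beta\eps^2)$. In the setting of Theorem~\ref{thm:main}, Algorithm~\ref{alg} makes $\widetilde O(\sk/(\beta\eps^2))$ network calls and achieves $\PP(\|\widehat X-X^\star\|>\delta)\lesssim\epsBD+\eps$, provided that
\begin{align}\label{eq:dim}
 d\ge\frac{\sk^2MN\,(N+\log^2d)}{\eps^2}=\widetilde\Theta\Bigl(\frac{\sk^3}{\beta\eps^4}\Bigr)\,.
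\end{align}
If moreover $\xi$ is independent of $X$ and $\sigma_0^2\ge\E\|X\|^2/\eps^2$, then on the pure noise input $\sigma_0\xi$ the same bound holds for some $X^\star\sim p_X$.
\end{corollary}

\subsection{On the discarded coordinates}\label{sec:full}
For generation from pure noise one can take $\beta=1/2$. For restoration, $\beta=0.01$ gives the posterior given a random $99\%$ or more of the coordinates. Smaller values of $\beta$ give the posterior given everything.

\begin{corollary}\label{cor:full}
In the setting of Corollary~\ref{cor:main}, including \eqref{eq:dim}, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The variables $X,\zeta_1,\dots,\zeta_d$ are independent given a discrete variable $\omega$ with $H(\omega)\le q$, the vector $Z$ is independent of $(X,\zeta,\omega)$, and $\beta=\eps^2/(\sk+q)$.
\item[(b)] The noise is \eqref{eq:hetero}, with any joint law of $(X,\lambda)$, and $\beta=\eps^2/(\sk\sqrt d\,\log(e/\eps))$.
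\end{enumerate}
Then $\widehat X$ can be coupled with an exact posterior sample $X^{\star\star}$ given all of $Y$ so that
\[
 \PP\bigl(\|\widehat X-X^{\star\star}\|>2\delta\bigr)\lesssim\epsBD+\eps\,.
\]
Condition \eqref{eq:dim} reads $d\ge\widetilde\Theta(\sk^3(\sk+q)/\eps^6)$ in case \textup{(a)}, and $d\ge\widetilde\Theta(\sk^8/\eps^{12})$ in case \textup{(b)}.
\end{corollary}

Case (a) with $q=0$ already allows $d$ independent unknown variances, as in Proposition~\ref{prop:gap}.

\section{Conclusion}
Low intrinsic dimension does more for a blind denoiser than reveal a noise level. When the data are delocalized, it makes each residual a close substitute for the noise in that coordinate. A symmetry of the noise then suffices to build a noising process and reverse it, and a least-squares network becomes a posterior sampler for noise that is never identified. We do not know the best exponent of $\sk$ in \eqref{eq:dim}, or whether masking can be avoided. The results are theoretical, and the sampler has not been tested on images.

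\appendix

\section{Proofs for Sections~\ref{sec:gap} and \ref{sec:derivation}}

\subsection{Proof of Proposition~\ref{prop:gap}}
We have $\E[X\mid Y,\lambda]=\tanh(\Lambda)\,\one/\sqrt d$, where $\Lambda=d^{-1/2}\sum_jY_j/\lambda_j^2$. Draw each $\lambda_j'$ independently from the conditional law of $\lambda_j$ given $\xi_j$, and define $\Lambda'$ using $\lambda'$. Given $(X,\xi)$, the variables $\Lambda,\Lambda'$ are i.i.d.\ and $f(Y)$ is constant. Hence, for every $f$,
\[
 \E\|f(Y)-\E[X\mid Y,\lambda]\|^2\ge\tfrac12\,\E(\tanh\Lambda-\tanh\Lambda')^2\,.
\]
The triples $(\xi_j,\lambda_j,\lambda_j')$ are i.i.d. Given the sign of $X$, the law of large numbers and the central limit theorem show that $(\Lambda,\Lambda')$ converges in law to a Gaussian pair. The difference of that pair has variance $\E[\xi_1^2(\lambda_1^{-2}-\lambda_1'^{-2})^2]>0$. The right-hand side therefore has a positive limit. \qed

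\subsection{Proof of Lemma~\ref{lem:quartic}}
Let $D=(s-\rho)u$, and let $D'$ be an independent copy. Then $\E D=0$, $\E D^2\le u^2$ and $|D|\le2|u|$. If $|u|\le1/2$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives
\[
 \KL\le\chi^2=\E e^{DD'}-1\le(\E D^2)^2\le u^4\,.
\]
If $|u|>1/2$, convexity gives $\KL\le\E D^2/2\le u^2/2\le2u^4$. \qed

\section{Proofs for Section~\ref{sec:general}}

\subsection{Approximate time reversal}
The following lemma combines two kinds of one-step error. The errors $b_\ell$ are summed before a square root is taken, which is what keeps the training error free of dimension factors.

\begin{lemma}\label{lem:reversal}
Let $\nu_0,\dots,\nu_L$ be laws of pairs $(X,Y_\ell)$ on Euclidean spaces, with the same first marginal, and let $F_\ell,G_\ell$ be Markov kernels. Suppose that for each $\ell\in[L]$, when $(X,Y_\ell)\sim\nu_\ell$ and $\widetilde Y\sim G_\ell(Y_\ell,\cdot)$,
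\[
 \TV\bigl(\Law(X,\widetilde Y),\nu_{\ell-1}\bigr)\le a_\ell\,,\qquad
 \E\,\KL\bigl(\Law(Y_\ell\mid\widetilde Y)\,\big\|\,F_\ell(\widetilde Y,\cdot)\bigr)\le b_\ell\,.
\]
Let $P$ be the law of the chain that starts from $\Law(Y_0)$ and applies $F_1,\dots,F_L$. Then there is a process $(X^\star,W_0,\dots,W_L)$ with $(X^\star,W_\ell)\sim\nu_\ell$ for all $\ell$ and
\[
 \TV(\Law(W),P)\le2a+\sqrt{b/2}\,,\qquad a=\textstyle\sum_\ell a_\ell\,,\quad b=\sum_\ell b_\ell\,.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of the backward chain that starts from $\Law(Y_L)$ and applies $G_L,\dots,G_1$.

Draw $(X^\star,W_L)\sim\nu_L$. For $\ell=L,\dots,1$, draw $\widetilde W_{\ell-1}\sim G_\ell(W_\ell,\cdot)$. Using a maximal coupling conditionally on $X^\star$, draw $W_{\ell-1}$ so that $(X^\star,W_{\ell-1})\sim\nu_{\ell-1}$ and $\PP(W_{\ell-1}\ne\widetilde W_{\ell-1})\le a_\ell$. Until the first disagreement, $W$ follows the backward chain. Thus $\TV(\Law(W),Q)\le a$.

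To compare $Q$ with $P$, repeat this construction using only the second marginals. This gives a Markov chain $U_L,\widetilde U_{L-1},U_{L-1},\dots,\widetilde U_0,U_0$ with $U_\ell\sim\Law(Y_\ell)$. Call its law $Q'$. The event $\Omega=\{\widetilde U_\ell=U_\ell\text{ for all }\ell\}$ has $Q'(\Omega)\ge1-a$.

Read from $U_0$ to $U_L$, this process is again Markov, and its transition from $\widetilde U_{\ell-1}$ to $U_\ell$ is $\Law(Y_\ell\mid\widetilde Y)$. Replace these transitions by $F_\ell$, keep the others, and call the resulting law $P'$. The chain rule gives $\KL(Q'\|P')\le b$.

For any event $B$ concerning $(U_0,\dots,U_L)$, we have $Q'(B\cap\Omega)\le Q(B)$ and $P'(B\cap\Omega)\le P(B)$, since restricting to $\Omega$ only inserts probabilities of not moving. By Pinsker's inequality,
\[
 Q(B)\le1-Q'(B^c\cap\Omega)\le Q'(B\cap\Omega)+a\le P(B)+\sqrt{b/2}+a\,.\qedhere
\]
\end{proof}

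\subsection{Proof of Theorem~\ref{thm:general}}
Number the steps by $\ell=(n-1)M+i$, and let $\nu_\ell=\Law(X,Y^{n,i}_V)$. Fix a step. Abbreviate $S=S_i\cap V$ and $Y=Y^{n,i}_V$, and write $Y_{-S}$ and $Y_{-j}$ for $Y$ with the indicated coordinates removed. For $j\in S$, let
\[
 \widehat x_j=\widehat f_j(Y_{-S})\,,\qquad u_j=(X_j-\widehat x_j)/\sigma_n=v_j+e_j\,,
\]
where we drop the index $n$. Let $F_\ell$ be the update of Algorithm~\ref{alg}, and let $G_\ell$ be the inverse update \eqref{eq:inverse} on $S$, with independent signs of mean $\rho$. Neither kernel changes $Y_{-S}$, so neither changes $\widehat x$. We bound $a_\ell$ and $b_\ell$.

\paragraph{The inverse update amplifies the noise.}
The vector $u$ is a function of $(X,\xi_{S^c})$. By \textbf{(A1)}, the law of $(X,\xi_{S^c},s,s\odot\xi_S)$ is that of $(X,\xi_{S^c},s,\xi_S)$. We may therefore replace $s_j\xi_j$ by $\xi_j$ in \eqref{eq:inverse}. Conditioning on $(X,\zeta,Z_{S^c})$, we can take $a_\ell=\E\,T(u)$, where for a deterministic vector $u$,
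\[
 T(u)=\TV\bigl(\Law(Z_S+(s-\rho\one)\odot u),\,\Law(Z_S)\bigr)\,.
\]
Both laws are products. For any $B\subseteq S$, apply Lemma~\ref{lem:quartic} and Pinsker's inequality once to $B$ and once to each remaining coordinate. This gives
\[
 T(u)\le\Bigl(\sum_{j\in B}u_j^4\Bigr)^{1/2}+\sum_{j\in S\setminus B}u_j^2\,.
\]
The inequality is deterministic, so we may choose $B=\{j:|e_j|\le|v_j|\}$. By Jensen's inequality,
\begin{align}\label{eq:a}
 a_\ell\le4\Bigl(\sum_{j\in S}\E v_j^4\Bigr)^{1/2}+4\sum_{j\in S}\E e_j^2\,.
\end{align}

\paragraph{The signs cannot be inferred.}
Applying the update \eqref{eq:update} to $\widetilde Y$ with the same signs $s$ returns $Y$. By data processing, we can take $b_\ell=I(s;\widetilde Y)$.

Let $r_j=(Y_j-\widehat x_j)/\sigma_n=u_j+\zeta_j+Z_j$, let $\theta_j$ be its sign, and let $\cG=(Y_{-S},(|r_j|)_{j\in S})$. Observing $\widetilde Y$ is equivalent to observing $(\cG,s\odot\theta)$, and $s$ is independent of $(\cG,\theta)$. Hence
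\[
 I(s;\widetilde Y)=H(s\odot\theta\mid\cG)-H(\theta\mid\cG)\le\sum_{j\in S}\bigl[\log2-H(\theta_j\mid\cG,\theta_{-j})\bigr]\le\sum_{j\in S}\E t_j^2\,,
\]
where $t_j=\E[\theta_j\mid Y_{-j},|r_j|]$. The first inequality holds because conditioning reduces entropy. The second is $\KL\le\chi^2$ for a biased coin, together with the fact that $(\cG,\theta_{-j})$ and $(Y_{-j},|r_j|)$ determine each other.

Fix $j$, and drop it from $u,v,e,\zeta,Z,r,t$. Given $Y_{-j}$, the variable $Z$ is independent of $(u,\zeta)$, and $(u,-\zeta)$ has the law of $(u,\zeta)$. With $\phi$ the standard Gaussian density, the conditional density $\pi$ of $r$ therefore satisfies
\[
 \pi(z)=\E[\phi(z-u-\zeta)\mid Y_{-j}]\,,\qquad\pi(-z)=\E[\phi(z+u-\zeta)\mid Y_{-j}]\,.
\]
By Bayes' rule,
\[
 \Lambda:=\frac{\pi(-r)}{\pi(r)}=\E[e^{-2uZ-2u^2}\mid Y]\,,\qquad|t|=\frac{|\Lambda-1|}{\Lambda+1}\le\min\{1,|\Lambda-1|\}\,.
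\]
Write $e^{-2uZ-2u^2}-1=-2uZ+D_1+D_2$, where $D_2=(e^{-2uZ-2u^2}-1)\one_{|u|>1}$. Then $\E[D_1^2\mid u]$ equals $e^{4u^2}-1-4u^2$ if $|u|\le1$, and equals $4u^2$ otherwise. Also $\E[|D_2|\mid u]\le2\cdot\one_{|u|>1}$. Both conditional expectations are at most a constant times
\[
 \min\{u^2,u^4\}\le16v^4+4e^2\,.
\]
Now use $\min\{1,|x+x'|\}^2\le2x^2+2|x'|$ with $x'=\E[D_2\mid Y]$. Jensen's inequality and $\E(eZ)^2=\E e^2$ give
\begin{align}\label{eq:b}
 \E t^2\lesssim\E\bigl[\E[vZ\mid Y]^2\bigr]+\E v^4+\E e^2\,.
\end{align}

\paragraph{Summing over the steps.}
There are $NM$ steps. By \eqref{eq:a} and Cauchy--Schwarz, $a\le4\sqrt{NM\cR}+4\cE$. By \eqref{eq:b}, $b\lesssim\cH+\cR+\cE$. The theorem is trivial if $\cE>1$, and otherwise follows from Lemma~\ref{lem:reversal}. \qed

\section{Proofs for Section~\ref{sec:dimension}}
We prove Proposition~\ref{prop:terms} using the lemmas of Appendix~\ref{app:tech}. Let $\bar X$ be a nearest point of $\cX_0$ to $X$, so that $\|X-\bar X\|\le r_0$ and $H(\bar X)\le\sk-1$.

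Fix a sweep $n$ and consider the following experiment. Independently for each $j$, with probability $p$ the coordinate is \emph{fine} and we observe $X_j+\sigma_n\xi_j$. With probability $p'$ it is \emph{coarse} and we observe $X_j+\sigma_{n-1}\xi_j$. Otherwise it is missing. Let $O$ consist of all the types and observed values, and let $O_{-j}$ omit coordinate $j$. Define
\[
 \Psi_m(p,p')=\sum_j\E\bigl|X_j-\E[X_j\mid O_{-j}]\bigr|^m\,.
\]
Since $\kappa^2\sigma_{n-1}^2\sk=144K\sigma_n^2$, Lemma~\ref{lem:loo} gives
\begin{align}\label{eq:psi}
 \Psi_2(p,p')\lesssim K\sigma_n^2\,,\qquad\Psi_4(p,p')\lesssim\mu K^2\sigma_n^4/d\qquad\text{whenever }p+p'\ge1/4\,.
\end{align}
Given $\tau$ and $g_j=i$, the other coordinates of $Y^{n,i}_V$ follow this experiment with
\[
 p=p_i(\tau):=e^{-\tau}i/M\,,\qquad p'=p_i'(\tau):=e^{-\tau}(M-i)/M\,.
\]

\subsection{The bound on $\cR$}
Averaging over the partition and $V$, we obtain
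\begin{align}\label{eq:vmoments}
 \sum_j\E v_{n,j}^m=\frac1{M\sigma_n^m}\sum_{i=1}^M\E_\tau\Psi_m(p_i,p_i')\,,\qquad m\in\{2,4\}\,.
\end{align}
By \eqref{eq:psi}, this is $\lesssim K$ for $m=2$ and $\lesssim\mu K^2/d$ for $m=4$. Summing the latter over $n$ bounds $\cR$.

\subsection{The bound on $\cE$}
Since $e_{n,j}$ and $v_{n,j}$ are orthogonal, $\E\cL(\widehat f)=\cE+\sum_{n,j}\E v_{n,j}^2$. Let $\cL^\circ$ be the loss \eqref{eq:loss}, averaged over the partition, of the predictor that is told $n$ and returns $\E[X_{S_i}\mid Y^{n,i}_{V\setminus S_i}]$. Then
\begin{align}\label{eq:Esplit}
 \cE=\epsBD^2+\Bigl(\cL^\circ-\sum_{n,j}\E v_{n,j}^2\Bigr)+\Bigl(\E\inf_f\cL(f)-\cL^\circ\Bigr)\,.
\end{align}

\paragraph{The cost of hiding a group.}
Hiding $S_i$ replaces $p_i$ by $p_{i-1}$. Sweep $n$ therefore contributes
\begin{align}\label{eq:hide}
 \frac1{M\sigma_n^2}\sum_{i=1}^M\E_\tau\bigl[\Psi_2(p_{i-1},p_i')-\Psi_2(p_i,p_i')\bigr]
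\end{align}
to the first bracket in \eqref{eq:Esplit}. Every argument of $\Psi_2$ used below has $p+p'\ge e^{-1/2}/2>1/4$, so \eqref{eq:psi} applies. In particular, the summand with $i=1$ is $\lesssim K\sigma_n^2$.

For $i\ge2$, let $\psi_i(\tau)=\Psi_2(p_i(\tau),p_i'(\tau))$ and $\Delta_i=\log\frac i{i-1}\le\log2$. We have $p_i(\tau+\Delta_i)=p_{i-1}(\tau)$ and $p_i'(\tau+\Delta_i)\le p_i'(\tau)$. Erasing coarse coordinates cannot reduce $\Psi_2$, so the $i$-th summand is at most
\[
 \frac1\beta\int_0^\beta\bigl[\psi_i(\tau+\Delta_i)-\psi_i(\tau)\bigr]\dd\tau\le\frac1\beta\int_\beta^{\beta+\Delta_i}\psi_i(\tau)\dd\tau\lesssim\frac{\Delta_i}\beta\,K\sigma_n^2\,.
\]
As $\sum_{i\ge2}\Delta_i=\log M$, the expression \eqref{eq:hide} is $\lesssim K\log M/(\beta M)$.

\paragraph{The cost of not knowing the sweep.}
The output $f_{S_i}$ is used only when group $i$ is hidden, so we may define it separately for each $i$. One of the label sets $\{1,\dots,i-1\}$ and $\{i+1,\dots,M\}$ has at least $M/4$ elements. Let $T$ consist of the retained coordinates with those labels. By a Chernoff bound, $|T|\ge d/8$ with probability at least $1-e^{-cd}$.

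On $T$ the input is $y_T=X_T+\sigma\xi_T$, where $\sigma$ is $\sigma_n$ or $\sigma_{n-1}$ according to the chosen label set. Let $D=\min_{x\in\cX_0}\|y_T-x_T\|$. Averaging \textbf{(A2)} over $a\sim\cN(0,I/(2\kappa^2))$ gives $\E e^{\|\xi\|^2/(4\kappa^2)}\le2^{d/2}$. Hence, with probability at least $1-e^{-cd}$,
\[
 D\le r_0+\sigma\|\xi\|\le3\kappa\sigma\sqrt d\,.
\]
In the other direction, suppose $|T|\ge d/8$ and condition on $(X,\zeta)$. A centered ball has the largest Gaussian measure among its translates, so for each $x\in\cX_0$,
\[
 \PP\bigl(\|y_T-x_T\|\le\sigma\sqrt d/4\bigr)\le\PP\bigl(\chi^2_{|T|}\le|T|/2\bigr)\le e^{-cd}\,.
\]
Thus $D/\sqrt d\in(\sigma/4,3\kappa\sigma]$ except with probability $O(e^{\sk-cd})$. Because $\rho=1/(12\kappa)$, these intervals are disjoint for different $n$. This gives an estimate of $n$ from the input alone.

Substitute this estimate into the predictor that is told $n$. The result is a blind denoiser. Its output on $S_i$ is always a posterior mean of $X_{S_i}$, so its error is at most $R$. By \textbf{(A3)}, the last bracket in \eqref{eq:Esplit} is
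\[
 \lesssim NMR^2\sigma_N^{-2}e^{\sk-cd}\lesssim NM/d\,.
\]

\subsection{The bound on $\cH$}
For a fixed partition and $V$, let $I_{n,j}=I(\bar X;Y^{n,g_j}_j\mid Y^{n,g_j}_{V\setminus\{j\}})$. We first bound $\cI=\sum_n\E\sum_{j\in V}I_{n,j}$.

Fix $n$ and $i$. In the experiment with parameters $(p_i(\tau),p_i'(\tau))$, let $\Phi_i(\tau)=I(\bar X;O)$ and $J_j(\tau)=I(\bar X;X_j+\sigma_n\xi_j\mid O_{-j})$. Mutual information is affine in the retention probability of each coordinate. Differentiating, and dropping the nonnegative terms that come from coarse coordinates, gives
\[
 -\Phi_i'(\tau)\ge e^{-\tau}\frac iM\sum_jJ_j(\tau)\,.
\]
Step $(n,i)$ contributes $\E_\tau[e^{-\tau}M^{-1}\sum_jJ_j(\tau)]$ to $\cI$. This is at most $(\Phi_i(0)-\Phi_i(\beta))/(\beta i)\le\sk/(\beta i)$. Therefore
\begin{align}\label{eq:info}
 \cI\lesssim N\sk\log M/\beta\,.
\end{align}

Define $\bar v_{n,j}$ like $v_{n,j}$, with $\bar X_j$ as the variable to be predicted. Since $r_0^2/\sigma_n^2\le1/d$,
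\[
 \sum_j\E(v_{n,j}-\bar v_{n,j})^2\le1/d\,,\qquad\sum_j\E(v_{n,j}-\bar v_{n,j})^4\le16/d^2\,.
\]
The variable $Z_j$ is independent of $v_{n,j}-\bar v_{n,j}$. By Jensen's inequality, replacing $v$ by $\bar v$ in $\cH$ costs a factor $2$ and an additive $2N/d$. Now apply Lemma~\ref{lem:skew} to each term, with $\cF$ generated by $Y^{n,g_j}_{V\setminus\{j\}}$ and $r=Y^{n,g_j}_j/\sigma_n$. Cauchy--Schwarz gives
\[
 \cH\lesssim\log d\,\sqrt{(\cI+N)(\cR+N/d^2)}+N/d\,.
\]
Inserting \eqref{eq:info} and the bound on $\cR$ completes the proof. \qed

\section{Proofs for Sections~\ref{sec:main} and \ref{sec:full}}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the partition and $V$. The two trajectories in Theorem~\ref{thm:general} have the same initial law. Couple them maximally, conditionally on a common initial state $Y_V$. Then $X^\star$ is an exact posterior sample given $Y_V$, and the probability that the trajectories differ is their total variation distance.

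Average over the partition and $V$, and use Jensen's inequality and Proposition~\ref{prop:terms}. The bound on $\cH$ there is the geometric mean of $NK\log M/(\beta M)$ and $\mu K^2MN\log^2d/d$. Hence, up to a constant, the probability that the trajectories differ is bounded by the first three terms of the theorem.

When they agree, $\widehat X$ equals the vector $\widehat X^W$ defined by $\widehat X^W_{S_i}=\widehat f_{S_i}(W^{N,i}_{V\setminus S_i})$. Each pair $(X^\star,W^{N,i})$ has the law of $(X,Y^{N,i}_V)$, so by \eqref{eq:vmoments},
\[
 \E\|\widehat X^W-X^\star\|^2=\sigma_N^2\sum_j\E\bigl[v_{N,j}^2+e_{N,j}^2\bigr]\lesssim\sigma_N^2\,(K+\cE)\,.
\]
If the averaged $\cE$ exceeds $1$, the theorem is trivial. Otherwise Markov's inequality gives the last term. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
Since $\log M/M\lesssim1/A$, the second term in Theorem~\ref{thm:main} is $O(\eps)$. So is the third, by \eqref{eq:dim}, and so is the fourth, since $\sk\le d$. For the last claim, conditioning on $(X,\zeta)$ gives
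\[
 \KL(\Law(Y)\,\|\,\Law(\sigma_0\xi))\le\frac{\E\|X\|^2}{2\sigma_0^2}\le\frac{\eps^2}2\,.
\]
The two inputs can thus be coupled to agree with probability at least $1-\eps/2$, and $X^\star$ has marginal law $p_X$. \qed

\subsection{Proof of Corollary~\ref{cor:full}}
Let $J=H(\bar X\mid V,Y_V)-H(\bar X\mid Y)$ be the information lost by discarding. The coupling in Theorem~\ref{thm:main} uses $Y$ only through $Y_V$, so $X^\star$ still has law $\Law(X\mid Y_V)$ when we also condition on $Y$. By Pinsker's inequality, we can couple it with $X^{\star\star}\sim\Law(X\mid Y)$ so that their nearest points in $\cX_0$ differ with probability at most $\sqrt{J/2}$. When those points agree, $\|X^\star-X^{\star\star}\|\le2r_0\le\delta$. It remains to show that $J\lesssim\eps^2$.

\paragraph{Case (a).}
The coordinates of $Y$ are independent given $U=(X,\omega)$. For every fixed $V$, this implies $I(U;Y_V)\ge\sum_{j\in V}I(U;Y_j\mid Y_1,\dots,Y_{j-1})$. Averaging gives $I(U;Y_V\mid V)\ge(1-\beta)I(U;Y)$, and so $J\le I(U;Y\mid V,Y_V)\le\beta I(U;Y)$. Since $\zeta$ is independent of $X$ given $\omega$,
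\[
 I(U;Y)\le H(\bar X)+H(\omega)+I(X;X+\sigma_0Z\mid\bar X,\omega)\le\sk-1+q+\frac{r_0^2}{2\sigma_0^2}\le\sk+q\,.
\]
Hence $J\le\eps^2$.

\paragraph{Case (b).}
We fill in the discarded coordinates in a way that is hard to detect. Let $B\subseteq[d]$ be an independent, uniformly random subset. Compute the estimate $\widetilde x$ of Lemma~\ref{lem:pilot} from the coordinates in $V\setminus B$, and fill each $j\in B\setminus V$ with an independent draw from $\cN(\widetilde x_j,\sigma_0^2)$.

Condition on $(X,\lambda,\tau,B,V\setminus B,Y_{V\setminus B})$. The completed coordinates in $B$ are independent, with laws
\[
 (1-\alpha)P_j+\alpha Q_j\,,\qquad P_j=\cN(X_j,\lambda_j^2\sigma_0^2)\,,\quad Q_j=\cN(\widetilde x_j,\sigma_0^2)\,,\quad\alpha=1-e^{-\tau}\le\beta\,.
\]
The true coordinates have laws $P_j$. If $|\widetilde x_j-X_j|\le\sigma_0$, then
\[
 1+\chi^2(Q_j\|P_j)=\frac{\lambda_j^2}{\sqrt{2\lambda_j^2-1}}\exp\Bigl(\frac{(\widetilde x_j-X_j)^2}{(2\lambda_j^2-1)\sigma_0^2}\Bigr)\le e\kappa\,,
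\]
so the mixture has KL divergence at most $e\kappa\beta^2$ from $P_j$. Each other coordinate costs at most $\beta$ in total variation. By Lemma~\ref{lem:pilot}, the expected number of those is $O(\kappa^2\sk)$. The total cost in total variation is therefore $O(\beta(\sqrt{\kappa d}+\kappa^2\sk))$.

Next, compute a new estimate from the completed coordinates in $B$, and fill in $B^c\setminus V$ in the same way. The same argument applies once the completed coordinates in $B$ are replaced by the true ones. We obtain a vector $\widetilde Y$, generated from $(V,Y_V)$ alone, with
\[
 \eta:=\TV\bigl(\Law(X,\widetilde Y),\Law(X,Y)\bigr)\lesssim\beta\sqrt d=\frac{\eps^2}{\sk\log(e/\eps)}\,.
\]
Here we used $\sk\le\sqrt d$, which follows from \eqref{eq:dim}. Couple the two pairs maximally, and condition on the indicator that they differ. This indicator has entropy at most $\eta\log(e/\eta)$, so
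\[
 H(\bar X\mid V,Y_V)\le H(\bar X\mid\widetilde Y)\le H(\bar X\mid Y)+\eta\sk+\eta\log(e/\eta)\,.
\]
Hence $J\lesssim\eps^2$. \qed

\section{Technical results}\label{app:tech}

\subsection{Prediction from a random set of coordinates}

\begin{lemma}\label{lem:pilot}
Assume \textup{\textbf{(A2)}--\textbf{(A3)}}, and let $\sigma\ge\sigma_N$. Let $T\subseteq[d]$ and $\gamma\in[0,\sigma]^d$ be jointly independent of $(X,\xi)$, and suppose that $T$ contains each coordinate independently with probability $p\ge1/8$. Let $\widetilde x$ minimize $\|(X+\gamma\odot\xi-x)_T\|$ over $x\in\cX_0$. Then
\[
 \E\|\widetilde x-X\|^4\lesssim\kappa^4\sigma^4\sk^2\,,\qquad\E\|\widetilde x-X\|_4^4\lesssim\mu\kappa^4\sigma^4\sk^2/d\,.
\]
\end{lemma}

\begin{proof}
Condition on $X$. Take $x\in\cX_0$ such that $w=x-\bar X$ has $\|w\|\ge16\sigma_N$. By \eqref{eq:deloc}, $\|w\|_4^4\le16\mu\|w\|^4/d$. A sum of independent nonnegative variables $A_j$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_j\E A_j^2))$. Therefore
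\[
 \PP\bigl(\|w_T\|^2\le p\|w\|^2/2\bigr)\le\exp\Bigl(-\frac{p\|w\|^4}{8\|w\|_4^4}\Bigr)\le e^{-cd/\mu}\,.
\]
Off this event, $\|w_T\|\ge\|w\|/4\ge4r_0$. If $x$ then fits the observations at least as well as $\bar X$, we must have
\[
 \langle w_T,(\gamma\odot\xi)_T\rangle\ge\tfrac12\|w_T\|^2-r_0\|w_T\|\ge\tfrac14\|w_T\|^2\,.
\]
By \textbf{(A2)}, this has conditional probability at most $\exp(-\|w_T\|^2/(32\kappa^2\sigma^2))$. A union bound gives, for $t\ge16\sigma_N$,
\[
 \PP(\|\widetilde x-\bar X\|\ge t)\le e^{\sk-ct^2/(\kappa\sigma)^2}+e^{\sk-cd/\mu}\,.
\]
Integrate the minimum of this bound and $1$ over $t\le R$. By \textbf{(A3)}, $R^4e^{\sk-cd/\mu}\lesssim\sigma_N^4$, and the first claim follows. The second follows from the first and \eqref{eq:deloc}.
\end{proof}

\begin{lemma}\label{lem:loo}
Assume \textup{\textbf{(A2)}--\textbf{(A3)}}. If $p+p'\ge1/4$, then
\[
 \Psi_2(p,p')\lesssim\kappa^2\sigma_{n-1}^2\sk\,,\qquad\Psi_4(p,p')\lesssim\mu\kappa^4\sigma_{n-1}^4\sk^2/d\,.
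\]
\end{lemma}

\begin{proof}
Let $B\subseteq[d]$ be an independent, uniformly random subset, and let $\widetilde x$ be the estimate of Lemma~\ref{lem:pilot} from the observed coordinates in $B$. For fixed $B$ and $j\notin B$, the value $\widetilde x_j$ is a function of $O_{-j}$. Thus
\[
 X_j-\E[X_j\mid O_{-j}]=(X_j-\widetilde x_j)-\E[X_j-\widetilde x_j\mid O_{-j},B]\,.
\]
The left-hand side does not depend on $B$, and $\PP(j\notin B)=1/2$. Taking $m$-th moments and summing over $j$ gives $\Psi_m\le2^{m+1}\sum_j\E|X_j-\widetilde x_j|^m$. Now apply Lemma~\ref{lem:pilot}.
\end{proof}

\subsection{Skewness is controlled by information}

\begin{lemma}\label{lem:skew}
Let $\bar X$ take finitely many values, let $\cF$ be a $\sigma$-field, and let $r=\Theta+Z$, where $Z\sim\cN(0,1)$ is independent of $(\bar X,\Theta,\cF)$. Let $v=F(\bar X)-\E[F(\bar X)\mid\cF]$ for a real function $F$. Then for every $d\ge2$,
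\[
 \E\bigl[\E[vZ\mid r,\cF]^2\bigr]\lesssim\log d\,\sqrt{I(\bar X;r\mid\cF)+1/d}\;\|v\|_{L^4}^2\,.
\]
\end{lemma}

\begin{proof}
Put $m=\E[v\mid r,\cF]$ and $h=\E[vZ\mid r,\cF]$, and regard them as functions of $r$. Differentiating Bayes' formula gives
\[
 h'=\E[v(1-Z^2)\mid r,\cF]+h\,\E[Z\mid r,\cF]\,.
\]
Since $v$ is bounded, $h$ and $h'$ have moments of all orders. Gaussian integration by parts in $Z$ yields
\[
 \E h^2=\E[vZh]=\E[vh']=\E[mh']=\E[mv(1-Z^2)]+\E[mhZ]\,.
\]
Using $mhZ\le\frac12h^2+\frac12m^2Z^2$, we obtain
\begin{align}\label{eq:h}
 \E h^2\le2\,\E|mv(1-Z^2)|+\E[m^2Z^2]\,.
\end{align}

Let $P_1$ and $P_0$ be the conditional laws of $\bar X$ given $(r,\cF)$ and given $\cF$, and let $D^2=\sum_x(\sqrt{P_1(x)}-\sqrt{P_0(x)})^2$. Then $D^2\le\min\{2,\KL(P_1\|P_0)\}$, so $\E D^2\le J:=I(\bar X;r\mid\cF)$. Since $v$ has mean zero under $P_0$, Cauchy--Schwarz gives
\[
 |m|\le D\,\Gamma\,,\qquad\Gamma^2:=2\,\E[v^2\mid r,\cF]+2\,\E[v^2\mid\cF]\,,
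\]
and Jensen's inequality gives $\|\Gamma\|_{L^4}\le2\|v\|_{L^4}$.

By H\"older's inequality and the independence of $v$ and $Z$, the first term in \eqref{eq:h} is $\lesssim\sqrt J\,\|v\|_{L^4}^2$. For the second, $m^2\le\sqrt2\,D\,\Gamma^2$ gives $\E[m^2Z^2]\lesssim\|v\|_{L^4}^2\|DZ^2\|_{L^2}$. Finally,
\[
 \|DZ^2\|_{L^2}\le4\sqrt J\log d+\sqrt2\,\bigl\|Z^2\one_{Z^2>4\log d}\bigr\|_{L^2}\lesssim\sqrt J\log d+d^{-1/2}\,.\qedhere
\]
\end{proof}

\end{document}
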